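# Long-term Social Welfare with Diminishing Returns: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system (RS) whose content providers leave when they receive too little exposure must decide which providers to sustain and which users will sustain them. Existing guarantees for this problem require user utility to be additive. We study arbitrary monotone submodular utilities and determine the best ratio achievable in polynomial time. It is

$$\kappa=\mathbb E\Big[1-\exp\big(-(1-\mathrm e^{-1/(1+L)})\big)\Big]=0.3526\ldots,\qquad L\sim\mathrm{Poisson}(1).$$

We give a $(\kappa-\varepsilon)$-approximation that violates no viability threshold, and we prove that $\kappa+\varepsilon$ is NP-hard, even for coverage utilities and identical thresholds. The same constant governs the stochastic system, in which queries arrive at random and must be answered at once, provided the thresholds exceed a constant depending on $\varepsilon$. There, a fixed randomized matching with one counter per provider attains the ratio against a clairvoyant, and keeps its chosen providers viable on every sample path.

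## 1 Introduction

Recommendations allocate attention, and attention determines who keeps producing content. A policy that serves each request as well as possible today may therefore leave its users with a poor catalog tomorrow. Mladenov et al. (2020) formalized this tension by giving each provider a *viability threshold*, an amount of engagement below which it abandons the platform. They reduced long-run welfare maximization to a constrained matching problem and stated a $1/\mathrm e$-approximation for additive utility.

Their model has two further features that this guarantee does not reach. The first is that users value a *collection* of recommendations non-linearly. For this case they propose a column generation heuristic, and leave open whether approximation results survive the viability constraints. The second is that queries are random. Their analysis replaces traffic by its expectation, and they point to reinforcement learning (RL) for the full problem. Later guarantees (Ben-Porat & Torkan, 2023; Huttenlocher et al., 2024) remain additive.

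In this work, we address both features for monotone submodular utilities, the standard model of diminishing returns. To our knowledge, no constant ratio was known for this class. We find the optimal one, $\kappa\approx0.3527$. Since $\kappa<1/\mathrm e$, the guarantee stated for additive utility cannot extend to the whole class unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The policy that attains $\kappa$ under random traffic does not consult any user's history. When thresholds are large, no efficiently computable policy, whether found by RL or otherwise, has a better worst-case ratio.

## 2 Challenges for Matching with Non-linear Utility

We describe the model, show why the argument for additive utility fails, and define our benchmark.

### 2.1 A Formalization of the Ecosystem

We use the item-level form of the model of Mladenov et al. (2020, footnote 1). Each provider $c\in\mathcal C$ owns a nonempty set $I_c$ of items. Time is divided into epochs of $T$ steps. At each step a query arrives from a user in $\mathcal U$, and the RS shows one item. Provider $c$ has a threshold $\nu_c\in\{0,\dots,T\}$, and leaves permanently after any epoch in which its items are shown fewer than $\nu_c$ times.

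A *cell* is a pair $j=(t,q)$ such that query $q$ arrives at step $t$ with probability $p_j>0$. An *impression* is a pair $e=(j,i)$ of a cell and an item, and we put $p_e=p_j$. Let $E$ be the set of impressions and $E_c$ those using items of $c$.

The welfare of an epoch is $f=\sum_u f_u$, evaluated on the impressions served. We assume only that $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. Examples include weighted sums of nonnegative rewards, increasing concave functions of each user's total reward, and topic coverage. We write $f(B\mid A)=f(A\cup B)-f(A)$.

We consider two forms of traffic.

* **Exact traffic.** The queries of an epoch are known, so every $p_j=1$.
* **Random traffic.** Queries are i.i.d. from a known distribution, $f$ is invariant under permuting the steps, and $\nu_{\min}=\min_c\nu_c\ge1$.

"Polynomial" means polynomial in $|E|$, $1/p_{\min}$ and the length of the oracle's answers, where $p_{\min}=\min_jp_j$.

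### 2.2 Complementarity among Providers

The analysis of additive utility rests on the optimal welfare being submodular in the provider set. This fails under diminishing returns, even when all thresholds are zero.

Consider one user with two queries, whose utility is the number of topics she sees. Provider $c_1$ offers topic 1 on the first query and topic 2 on the second. Provider $c_2$ offers topics $\{2,3\}$ on the first query only, and $c_3$ offers $\{1,4\}$ on the second only. With $c_1$ alone, welfare is 2. Adding $c_2$ or $c_3$ gains nothing, while adding both raises welfare to 4.

### 2.3 The Matching Benchmark

Call a nonempty set $S\subseteq\mathcal C$ *sustainable* if $\sum_{c\in S}\nu_c\le T$. For a query sequence $\mathbf q$, let $W(S,\mathbf q)$ be the largest welfare of a matching that uses only $S$ and meets all its thresholds. Define

$$\mathrm{OPT}=\max_{S\text{ sustainable}}\mathbb E\,W(S,\mathbf q).$$

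The long-run average welfare of any policy is almost surely at most $\mathrm{OPT}$, even if the policy sees the entire future. Indeed, its provider set is eventually some fixed $S$, after which each epoch yields at most $W(S,\mathbf q)$. The strong law of large numbers applies to all of the finitely many $S$ at once.

A *viable policy* is a sustainable set $S$ together with a polynomial-time online rule for one epoch. The rule must use only $S$ and meet all its thresholds on every run. Repeating the rule makes $S$ an equilibrium, so its long-run average welfare equals its expected welfare in one epoch.

## 3 Solving the Matching Optimization

Throughout, let

$$a(x)=1-\mathrm e^{-x},\qquad \tau=\frac1{1+L}\ \text{ with } L\sim\mathrm{Poisson}(1),\qquad \kappa=\mathbb E\,a(a(\tau)).$$

### 3.1 Submodular Utility: A Linear Programming Model

**Theorem 1.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a viable policy whose expected welfare is at least*

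* *$(\kappa-\varepsilon)\,\mathrm{OPT}$ under exact traffic;*
* *$\max\{\tfrac18,\,1-3\nu_{\min}^{-1/3}\}\,(\kappa-\varepsilon)\,\mathrm{OPT}$ under random traffic.*

The proof (see Appendix A.1) works with the natural relaxation. Let $y_c\in[0,1]$ indicate that $c$ is sustained, and let $z_e\ge0$ be the probability that $e$ is served. Writing $z(A)=\sum_{e\in A}z_e$, we require

$$\sum_i z_{(j,i)}\le p_j\quad\text{for all } j,\tag{1}$$

$$\sum_{i\in I_c}z_{(j,i)}\le p_jy_c,\qquad z(E_c)\ge\nu_cy_c\quad\text{for all } j,c.\tag{2}$$

To round $(y,z)$, we create a Poisson number of copies of each provider. Each copy claims enough queries to be viable, and a query with several claims picks one uniformly. Lost claims are repaid with unclaimed queries, which is possible whenever the total claim is at most $T$.

The main difficulty is that one provider claims many queries, so conflicts are strongly correlated with each other and with marginal utilities. We show that the worst case is for every claim to face *the same* number $L$ of rivals. This gives a lower bound $\Psi(y,z)$ on the value of the rounding.

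We then attach to each point a random affine function. It is at least about $\mathrm{OPT}$ at a near-optimal solution, and has mean $\Psi/\kappa$ at the point itself. Online gradient ascent on these functions finds a point with $\Psi$ at least about $\kappa\,\mathrm{OPT}$.

### 3.2 Optimality of the Ratio

**Theorem 2.** *Fix $\varepsilon>0$ and $\nu_0$. Under either form of traffic, it is NP-hard to distinguish instances that have a viable policy of welfare at least $(1-\varepsilon)|\mathcal U|$ from instances with $\mathrm{OPT}\le(\kappa+\varepsilon)|\mathcal U|$. This holds for explicitly given coverage utilities and a common threshold $\nu\ge\nu_0$.*

Thus $\kappa$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even against the weaker benchmark of the best online policy.

The reduction (see Appendix A.2) explains the three layers of $\kappa$. Competition for queries leaves a provider a share $\tau$ of its audience. The hardness of choosing items turns this share into a fraction $a(\tau)$ of the provider's value. Overlap between providers reduces the total to $a(a(\tau))$. The construction forces all three losses at once.

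### 3.3 Extensions of the Model

**Shrinking catalogs:** Suppose a provider withdraws item $i$ when its total exposure falls below an item-specific level $\nu_i$. For each provider and each of its levels $\nu$, create a provider with threshold $\nu$ that owns copies of the items with $\nu_i\le\nu$. Every equilibrium of the original system is feasible in the new one. Conversely, exposures given to different levels of one provider add up. Hence Theorem 1 covers this gradual response too.

**Increasing returns:** Some form of diminishing returns is needed. Given a graph with $m$ edges, make each vertex a provider with threshold $2m$. Make each edge a user with two queries, one rewarding each endpoint, and give her utility 1 only if both are rewarded. Pad with worthless queries so that $T=2mk$. Then $\mathrm{OPT}$ is the number of edges in a densest $k$-subgraph, which has no constant approximation under the exponential time hypothesis (Manurangsi, 2017).

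**Limits:** We measure engagement by impressions and assume that the model is known. Under random traffic with small thresholds, we obtain a constant ratio but do not determine the best one. Narrower utility classes may allow ratios above $\kappa$.

## 4 Related Work

Closest to our setting are the successors of Mladenov et al. (2020). Huttenlocher et al. (2024) give a constant approximation for additive slates, and rule out any constant when users can also depart. Ben-Porat & Torkan (2023) study random arrivals and learning, with additive rewards and a constant number of providers. We allow any number of providers and non-additive utility, but do not consider learning.

Two-stage submodular maximization (Balkanski et al., 2016; Stan et al., 2017; Nikolaou et al., 2025) also selects a catalog from which users are then served. Stan et al. obtain the ratio $(1-\mathrm e^{-2})/2$. There, a selected element occupies at most one position per user and needs no minimum audience. Nested guarantees of the form $1-\mathrm e^{-\alpha}$ appear in adaptive seeding (Badanidiyuru et al., 2016), where there is no competition for queries.

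Our algorithm builds on several known ideas:

* The affine bounds are a two-level version of the inequalities of Nemhauser & Wolsey (1981). Their exponential weights come from non-oblivious search (Filmus & Ward, 2014; Zhang et al., 2022).
* Contention resolution for independently sampled elements is developed by Chekuri et al. (2014), and with Poisson copies by Bruggmann & Zenklusen (2022). Our Lemma 5 treats correlated bundles. Its last step is a case of the rearrangement inequality of Lorentz (1953).
* Guessing large elements is standard for knapsack constraints (Kulik et al., 2013).
* Our online rule keeps the unused quota uniformly random, an idea of Gupta et al. (2019).

The hardness proof follows the label cover framework of Feige (1998), Dudycz et al. (2020) and Barman et al. (2021). The new part is a gadget in which the queries relevant to a topic are equally congested, although different providers reach the topic through different queries.

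## 5 Conclusion

We have determined how well long-term welfare can be approximated when users have submodular utilities and providers need exposure to survive. The answer is $\kappa\approx0.3527$ for known traffic, and it is unchanged by random traffic when thresholds are large. The optimal ratio for small thresholds under random traffic remains open, as does the case in which engagement depends on the quality of the match.

## References

Badanidiyuru, A., Papadimitriou, C., Rubinstein, A., Seeman, L., and Singer, Y. Locally adaptive optimization: Adaptive seeding for monotone submodular functions. *SODA*, 2016.

Balkanski, E., Mirzasoleiman, B., Krause, A., and Singer, Y. Learning sparse combinatorial representations via two-stage submodular maximization. *ICML*, 2016.

Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.

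Ben-Porat, O. and Torkan, R. Learning with exposure constraints in recommendation systems. *WWW*, 2023.

Bruggmann, S. and Zenklusen, R. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Math. Program.*, 2022.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. Tight approximation for proportional approval voting. *IJCAI*, 2020.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

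Gupta, A., Guruganesh, G., Peng, B., and Wajc, D. Stochastic online metric matching. *ICALP*, 2019.

Huttenlocher, D., Li, H., Lyu, L., Ozdaglar, A., and Siderius, J. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313, 2024.

Kulik, A., Shachnai, H., and Tamir, T. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.*, 2013.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Lee, J., Sviridenko, M., and Vondrák, J. Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.*, 2010.

Lorentz, G. G. An inequality for rearrangements. *Amer. Math. Monthly*, 1953.

Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.

Mladenov, M., Creager, E., Ben-Porat, O., Swersky, K., Zemel, R., and Boutilier, C. Optimizing long-term social welfare in recommender systems: A constrained matching approach. *ICML*, 2020.

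Nemhauser, G. L. and Wolsey, L. A. Maximizing submodular set functions: Formulations and analysis of algorithms. *Ann. Discrete Math.*, 1981.

Nikolaou, I., Stouras, M., Ioannidis, S., and Terzi, E. Online two-stage submodular maximization. arXiv:2510.19480, 2025.

Stan, S., Zadimoghaddam, M., Krause, A., and Karbasi, A. Probabilistic submodular maximization in sub-linear time. *ICML*, 2017.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Algorithms and Proofs

### A.1 The Algorithm and Theorem 1

#### A.1.1 Preliminaries

Assume that $1/\varepsilon\ge2$ is an integer. The *multilinear extension* $G(\theta)$ of a set function $g$ is its mean on a random set that contains each $e$ independently with probability $\theta_e$. If $g$ is monotone and submodular, the partial derivatives of $G$ are nonnegative and nonincreasing in every coordinate. We use the following facts.

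**(F1)** Let $B$ be a random set with $|B|\le1$, and let $B'$ have the same marginals and independent coordinates. Then $\mathbb Eg(B)\ge\mathbb Eg(B')$ for submodular $g$. This holds because $g(A)\le g(\emptyset)+\sum_{e\in A}g(e\mid\emptyset)$, with equality when $|A|\le1$.

**(F2)** Randomized pipage rounding turns $\theta\in[0,1]^n$ into a random set $B$ with marginals $\theta$, whose size is $\sum_e\theta_e$ rounded up or down. It satisfies $\mathbb Eg(B)\ge G(\theta)$ for every submodular $g$ (Calinescu et al., 2011).

**(F3)** On a polytope of diameter $D$, online gradient ascent has regret $O(D\Lambda\sqrt N)$ against any $N$ affine functions with gradient norms at most $\Lambda$ (Zinkevich, 2003).

**(F4)** Monotone submodular maximization over the intersection of two matroids has a polynomial-time $2/5$-approximation (Lee et al., 2010).

**(F5)** A Poisson process $\mathcal R$ of intensity $\lambda$ satisfies the Mecke equation $\mathbb E\sum_{\alpha\in\mathcal R}g(\alpha,\mathcal R)=\int\mathbb Eg(\alpha,\mathcal R+\alpha)\,\lambda(d\alpha)$ for $g\ge0$. It also satisfies the Harris inequality: a bounded increasing function and a bounded decreasing function of $\mathcal R$ have nonpositive covariance (Last & Penrose, 2017).

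Every single provider is sustainable, so $p_ef(\{e\})\le\mathrm{OPT}$ for all $e$. Hence

$$f(E)\le|E|\,\mathrm{OPT}/p_{\min}.\tag{3}$$

It therefore suffices to sample distributions and estimate expectations to inverse-polynomial accuracy. We absorb these errors into $\varepsilon$. Viability is enforced by integer counts and does not depend on this accuracy.

**Plans.** A *plan* is a nonempty provider set $S$ and a rule that *requests* at most one item of $S$ at each step, such that

$$\sum_{c\in S}\max\{\nu_c,\mu_c\}\le T,\tag{4}$$

where $\mu_c$ is the expected number of requests for $c$. Under exact traffic the rule is deterministic. Under random traffic the pairs (query, request) are i.i.d. over steps. The *value* of a plan is the expectation of $f$ on the requested impressions.

**Polytopes.** Given $H\subseteq\mathcal C$, partition $E$ into *blocks* $E_k$. There is one block $E_c$ for each $c\notin H$, and a singleton block for each impression of a provider in $H$. Each block has a variable $y_k\in[0,1]$, fixed to 1 for the blocks coming from $H$.

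For an integer $b\ge1$, the polytope $P(H,b)$ consists of the points with $z\ge0$ that satisfy (1), satisfy (2) for $c\notin H$, and satisfy

$$z(E_c)\ge\nu_c\ \ (c\in H),\qquad z(E_c)\le b\,y_c\ \ (c\notin H),\qquad z(E)\le T-\frac{b(|H|+1)}{\varepsilon^2}.\tag{5}$$

Under random traffic we also require that $z_{((t,q),i)}$ does not depend on $t$. For random traffic only, we define $P(H)$ by replacing the last two conditions in (5) with $y_c=0$ for $c\notin H$.

A *target* is a point $(y^*,z^*)$ with $y^*$ integral, where $z^*$ is the marginal vector of a random set $O$ that meets only blocks with $y_k^*=1$ and has $\mathbb Ef(O)\ge(1-\varepsilon)\mathrm{OPT}$.

**The objective.** Given $(y,z)$, put $x_e=z_e/y_k$ for $e\in E_k$, with $0/0=0$. Let $Y_k(r)$ contain each $e\in E_k$ independently with probability $a(rx_e)$. Let $X(s,r)$ be the union, over all $k$, of $\mathrm{Poisson}(sy_k)$ independent copies of $Y_k(r)$. Define

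$$\varphi_r(s)=\mathbb Ef(X(s,r)),\qquad\Psi(y,z)=\mathbb E\,\varphi_\tau(1).$$

Differentiating in the Poisson rates gives, for any fixed set $X$,

$$\frac d{dr}\mathbb Ef(Y_k(r)\mid X)=\sum_{e\in E_k}x_e\,\mathbb Ef(e\mid X\cup Y_k(r)),\tag{6}$$

and, with $Y_k(r)$ independent of $X(s,r)$,

$$\varphi_r'(s)=\sum_ky_k\,\mathbb Ef\big(Y_k(r)\mid X(s,r)\big).\tag{7}$$

By (7) and submodularity, $\varphi_r$ is concave.

#### A.1.2 Proof of Theorem 1

We use four lemmas, whose proofs appear below.

**Lemma 1.** *There is a constant $K=K(\varepsilon)$ for which one of the following holds.*

1. *Some $P(H,b)$ with $|H|<K$ and $b\le T$ contains a target.*
2. *Some $S$ with $|S|<K$ attains $\mathrm{OPT}$. Under random traffic, $P(S)$ then contains a target.*

**Lemma 2.** *If one of these polytopes contains a target, we can find in polynomial time a random point of it with $\mathbb E\Psi(y,z)\ge(1-2\varepsilon)\kappa\,\mathrm{OPT}$.*

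**Lemma 3.** *Any point of these polytopes can be rounded in polynomial time to a plan of expected value at least $(1-\varepsilon)^2\Psi(y,z)$.*

**Lemma 4.** *Let $d_c$, $c\in S$, be positive integers summing to $T$. Suppose each step independently nominates one provider, choosing $c$ with probability $d_c/T$. There is an online rule that always serves each $c$ exactly $d_c$ times. It accepts a nomination of $c$ at step $t$ with a probability $\alpha_{t,c}$ determined by the earlier steps, and*

$$\mathbb E\alpha_{t,c}\ge\max\Big\{\frac nT,\ 1-\sqrt{\frac T{nd_c}}\Big\},\qquad n=T-t+1.$$

**Finding a plan.** Apply Lemmas 2 and 3 to every nonempty polytope with $|H|<K$ and $b\le T$.

Under exact traffic, also try each sustainable $S$ with $|S|<K$, as follows. Plans on $S$ are the sets $A\subseteq\bigcup_{c\in S}E_c$ that have at most one impression per step and satisfy

$$\sum_{c\in S}(|A\cap E_c|-\nu_c)^+\le T-\sum_{c\in S}\nu_c.$$

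Both conditions define matroids. The second is the union of a partition matroid and a uniform matroid. If $S$ attains $\mathrm{OPT}$, then (F4) gives a plan of value at least $\frac25\mathrm{OPT}\ge\kappa\,\mathrm{OPT}$.

There are polynomially many candidates, and we select the best by sampling. By Lemma 1, its expected value is at least $(\kappa-O(\varepsilon))\mathrm{OPT}$.

**Exact traffic.** Serve all requests. By (4), the remaining steps suffice to bring every provider in $S$ up to its threshold. Serving them cannot decrease $f$.

**Random traffic.** Write $\nu=\nu_{\min}$. Choose integers $d_c\ge\lfloor\max\{\nu_c,\mu_c\}\rfloor$ summing to $T$. Keep each request independently with probability $\nu/(\nu+1)$, and let a kept request nominate its provider. Since $\mu_c\le d_c+1$ and $d_c\ge\nu$, this nominates $c$ with probability at most $d_c/T$. The other steps make dummy nominations that raise these probabilities to exactly $d_c/T$.

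Run the rule of Lemma 4. Show the requested item when a kept request is accepted, and otherwise any item of the provider served. The policy is viable because $d_c\ge\nu_c$.

Fix $\gamma\in(0,1]$ and let $T'=\lceil(1-\gamma)T\rceil$. Let $B_t$ be the set, of size at most one, requested at step $t$. By submodularity, welfare is at least

$$\sum_{t\le T'}\mathbf 1[\text{request $t$ is kept and accepted}]\;f(B_t\mid B_{t+1}\cup\dots\cup B_{T'}).$$

The probabilities $\alpha_{t,c}$ are independent of $B_t,\dots,B_{T'}$, and $n\ge\gamma T$ for $t\le T'$. Also, $\mathbb Ef(B_1\cup\dots\cup B_t)$ is concave in $t$, by submodularity and symmetry of the steps. Expected welfare is therefore at least the value of the plan times

$$\frac\nu{\nu+1}\cdot\max\{\gamma,\ 1-(\gamma\nu)^{-1/2}\}\cdot(1-\gamma).$$

This is at least $1/8$ for $\gamma=1/2$, and at least $(1-\gamma)^3\ge1-3\gamma$ for $\gamma=\nu^{-1/3}$. Rescaling $\varepsilon$ proves the theorem. ∎

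#### A.1.3 Proofs of the Lemmas

**Proof of Lemma 1.** Let $S$ attain $\mathrm{OPT}$, and let $O$ be an optimal matching for the realized queries. Under exact traffic, delete unused providers from $S$. Under random traffic, permute the steps uniformly before choosing $O$ and then undo the permutation, so that the marginals of $O$ do not depend on $t$. Each $c\in S$ now has *load* $\mathbb E|O\cap E_c|\ge\max\{1,\nu_c\}$.

Set $K_0=0$, $K_{r+1}=K_r+2(K_r+1)/\varepsilon^2$ and $K=K_{1/\varepsilon}$. If $|S|<K$, the second case holds, with the marginals of $O$ as the target.

Otherwise, rank $S$ by nonincreasing load. For $0\le r<1/\varepsilon$, let $O_r$ be the part of $O$ owned by providers with ranks in $(K_r,K_{r+1}]$. Submodularity gives $\sum_rf(O_r\mid O\setminus O_r)\le f(O)$. So some $r$ has $\mathbb Ef(O\setminus O_r)\ge(1-\varepsilon)\mathrm{OPT}$.

Let $H$ be the first $K_r$ providers, and let $b$ be the load at rank $K_{r+1}$, rounded up. Remove the providers of group $r$. Each has load at least $b/2$, so this frees at least $b(|H|+1)/\varepsilon^2$ units of load. All later providers have load at most $b$. The marginals of $O\setminus O_r$, with $y^*_c=1$ exactly for the remaining providers of $S\setminus H$, form a target in $P(H,b)$. ∎

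**Proof of Lemma 2.** For sets $X$ and $(Y_k)_k$, define the affine function

$$C(y',z')=f(X)+\sum_k\Big[y_k'\,f(Y_k\mid X)+\sum_{e\in E_k}z_e'\,f(e\mid X\cup Y_k)\Big].$$

Let $O$ be the random set of a target. By monotonicity and submodularity,

$$f(O)\le f(X)+\sum_{k:\,y_k^*=1}\Big[f(Y_k\mid X)+\sum_{e\in O\cap E_k}f(e\mid X\cup Y_k)\Big].$$

Taking expectations shows that $C(y^*,z^*)\ge(1-\varepsilon)\mathrm{OPT}$ for every choice of the sets.

Now consider the measure on triples $(\tau,s,r)$ given by

$$\mathbb E_\tau\int_0^1\!\!\int_0^\tau(\,\cdot\,)\;\mathrm e^{a(\tau)(s-1)}\,\mathrm e^{r-\tau}\,dr\,ds.$$

Its total mass is $\mathbb E\,a(a(\tau))=\kappa$. Given a point $(y,z)$, draw a triple from the normalized measure. Then draw $X=X(s,\tau)$ and $Y_k=Y_k(r)$ independently. We claim that

$$\kappa\,\mathbb E\,C(y,z)=\Psi(y,z).\tag{8}$$

Fix $\tau$, $s$ and $X$, and put $h_k(r)=\mathbb Ef(Y_k(r)\mid X)$. By (6), the $k$th bracket of $C(y,z)$ has mean $y_k(h_k(r)+h_k'(r))$. Moreover,

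$$\int_0^\tau\mathrm e^{r-\tau}\big(h_k(r)+h_k'(r)\big)\,dr=h_k(\tau).$$

After averaging over $X$ and using (7), the integral over $r$ is therefore $a(\tau)\varphi_\tau(s)+\varphi_\tau'(s)$. Finally,

$$\int_0^1\mathrm e^{a(\tau)(s-1)}\big(a(\tau)\varphi_\tau(s)+\varphi_\tau'(s)\big)\,ds=\varphi_\tau(1),$$

which proves (8).

Run online gradient ascent on the polytope, drawing each function $C$ from the current point. All coefficients are at most $f(E)$. By (F3) and (3), the average regret is at most $\varepsilon\,\mathrm{OPT}$ after polynomially many rounds. Comparing with the target, the average payoff is at least $(1-2\varepsilon)\mathrm{OPT}$. By (8), a uniformly random iterate satisfies the lemma. ∎

For Lemma 3 we need an inequality about conflicts. A *bundle* is a set of impressions with at most one in each cell. Given a multiset $\mathcal R$ of bundles, a *claim* is a member of $\mathcal R$ together with one of its impressions. Evaluating $f$ on the impressions of a set of claims gives a monotone submodular function. Let $F$ be its multilinear extension, and let $n_e$ be the number of bundles in $\mathcal R$ that meet the cell of $e$. Define

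* $\Gamma(\mathcal R)$, the value of $F$ when each claim on $e$ has weight $p_e/n_e$;
* $U_r(\mathcal R)$, the value of $F$ when each claim on $e$ has weight $rp_e$.

**Lemma 5.** *Let $\mathcal R$ be a Poisson process of bundles in which each cell is met by at most one bundle in expectation. Then $\mathbb E\,\Gamma(\mathcal R)\ge\mathbb E\,U_\tau(\mathcal R)$, where $\tau$ is independent of $\mathcal R$.*

**Proof.** We first separate a bundle's role as a source of value from its role as a rival. Replace each possible bundle, of intensity $\lambda$, by $N$ candidates, each present independently with probability $\lambda/N$. Let $\xi$ be the presence vector and $\xi'$ an independent copy. Let $J(\xi,\xi')$ be the value of $F$ when the claim of candidate $\alpha$ on $e$ has weight

$$\frac{\xi_\alpha\,p_e}{1+\sum_{\beta\ne\alpha,\ \beta\text{ meets the cell of }e}\xi'_\beta}.$$

Thus $J(\xi,\xi)$ is $\Gamma$ of the present candidates.

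Fix all coordinates except $(\xi_\alpha,\xi_\alpha')$, and denote the four resulting values by $J_{00},J_{01},J_{10},J_{11}$. Raising $\xi_\alpha$ raises only the weights of $\alpha$, by amounts that do not depend on $\xi'_\alpha$. Raising $\xi_\alpha'$ lowers only the other weights. Since the partial derivatives of $F$ are nonincreasing, $J_{11}-J_{01}\ge J_{10}-J_{00}$.

If $\alpha$ is present with probability $\pi$, replacing $\xi'_\alpha$ by $\xi_\alpha$ therefore changes the mean by

$$\pi(1-\pi)(J_{11}-J_{01}-J_{10}+J_{00})\ge0.$$

Doing this for each candidate in turn gives $\mathbb EJ(\xi,\xi)\ge\mathbb EJ(\xi,\xi')$.

Allowing $\beta=\alpha$ in the denominator only lowers the right side. Now let $N\to\infty$. The bundle counts converge in total variation and all values are bounded, so

$$\mathbb E\,\Gamma(\mathcal R)\ge\mathbb E\,\Phi(v),\qquad v_j=\frac1{1+L_j}.$$

Here $\Phi(v)$ is the value of $F$ when each claim of $\mathcal R$ in cell $j$ has weight $p_jv_j$. The vector $(L_j)$ is independent of $\mathcal R$, and each $L_j$ is Poisson with mean at most 1.

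It remains to handle the dependence among the $L_j$. Fix $\mathcal R$. The partial derivatives of $\Phi$ are nonnegative and nonincreasing. Integrating along the path $s\mapsto v\wedge s\mathbf 1$ gives

$$\Phi(v)=\int_0^1\sum_{j:\,v_j>s}\partial_j\Phi(v\wedge s\mathbf 1)\,ds\ \ge\ \int_0^1\sum_j\mathbf 1[v_j>s]\,\partial_j\Phi(s\mathbf 1)\,ds.$$

Since $\Pr[v_j>s]\ge\Pr[\tau>s]$, we obtain

$$\mathbb E_v\Phi(v)\ge\int_0^1\Pr[\tau>s]\,\frac d{ds}\Phi(s\mathbf 1)\,ds=\mathbb E_\tau U_\tau(\mathcal R).\qquad∎$$

**Proof of Lemma 3.** *The rounding.* Create $\mathrm{Poisson}((1-\varepsilon)y_k)$ copies of each block $k$. Each copy independently draws a bundle as follows.

1. Let $\theta_j$ be the sum of $x_e/p_j$ over the impressions $e\in E_k$ in cell $j$. By (1) and (2), $\theta_j\le1$.
2. Choose cells with marginals $\theta_j$. Use (F2) under exact traffic and independent sampling under random traffic.
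3. In each chosen cell, pick one impression of $E_k$ with probability proportional to $x_e$.

The bundles form a Poisson process $\mathcal R$, which satisfies the hypothesis of Lemma 5 by (1). When a claimed cell occurs, request one of its claims uniformly at random. Let $S$ consist of $H$ and the other providers that have a copy.

Under exact traffic, the plan fixes all these choices. Under random traffic, it fixes only the numbers of copies of providers outside $H$. The remaining choices are independent across steps and symmetric in $t$, so the requests are i.i.d.

*Feasibility.* Define $Z=Z_0+\sum_{c\in H}\max\{\nu_c,N_c\}$ as follows.

* Under exact traffic, $Z_0$ charges each copy of a provider outside $H$ the size of its bundle, and $N_c$ is the number of claims on $E_c$.
* Under random traffic, $Z_0$ charges each copy of $c\notin H$ the amount $z(E_c)/y_c$, and $N_c=z(E_c)$.

Each charge for $c\notin H$ lies in $[\nu_c,b]$. Hence $Z$ bounds the left side of (4), and it is determined by the choices that the plan fixes. If $Z>T$ or $S$ is empty, we return instead a plan with one provider and no requests.

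For $P(H)$, we always have $Z=z(E)\le T$. For $P(H,b)$, let $\ell=\sum_{c\notin H}z(E_c)$. Then $Z_0$ has mean $(1-\varepsilon)\ell$ and variance at most $b\ell$. The inequality $(w-d)^+\le w^2/(4d)$, with $w=Z_0-\mathbb EZ_0$ and $d=\varepsilon\ell$, gives

$$\mathbb E(Z_0-\ell)^+\le\frac b{4\varepsilon}.$$

This also holds when $\ell=0$. Likewise, $\mathbb E(N_c-z(E_c))^+\le1/(4\varepsilon)$ for $c\in H$. Since $\nu_c\le z(E_c)$ for these providers, $\mathbb E(Z-z(E))^+\le b(|H|+1)/(4\varepsilon)$. By (5), $T-b-z(E)\ge\frac34b(|H|+1)/\varepsilon^2$. Markov's inequality now gives

$$\Pr[Z>T-b]\le\varepsilon/3.\tag{9}$$

*Value.* Given $\mathcal R$, the steps are independent and each requests at most one claim. A claim on $e$ is requested with probability $p_e/n_e$. Applying (F1) at each step shows that the requests have expected value at least $\Gamma(\mathcal R)$. Since $\Gamma\le U_1$, Lemma 5 shows that the returned plan has expected value at least

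$$\mathbb E\,U_\tau-\mathbb E\big[U_1\mathbf 1[Z>T]\big].$$

The second term is zero for $P(H)$. To bound it for $P(H,b)$, give each copy an independent uniform time stamp. Write $U_1=\sum_{\alpha\in\mathcal R}\Delta_\alpha$, where $\Delta_\alpha$ is the increase in $U_1$ from adding $\alpha$ to the earlier copies. Then $\Delta_\alpha$ is nonnegative and decreasing in $\mathcal R$. In contrast, $Z$ is increasing, and one copy raises it by at most $b$. By (F5) and (9),

$$\mathbb E\big[U_1\mathbf 1[Z>T]\big]\le\int\mathbb E\big[\Delta_\alpha\mathbf 1[Z>T-b]\big]\,\lambda(d\alpha)\le\frac\varepsilon3\,\mathbb E\,U_1\le\varepsilon\,\mathbb E\,U_\tau.$$

The last step uses $\Pr[\tau=1]=1/\mathrm e$. So the expected value is at least $(1-\varepsilon)\mathbb E\,U_\tau$.

Finally, fix $r$ and the numbers of copies. With all other bundles fixed, $U_r$ is a submodular function of one copy's bundle. Its average over the choices in step 3 is submodular in the set of cells. By (F2) and then (F1), replacing the bundle with a set that contains each $e$ independently with probability $x_e/p_e$ cannot increase the mean.

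After this replacement for every copy, each copy contributes each of its impressions independently with probability $rx_e\ge a(rx_e)$. Thus

$$\mathbb E\,U_r\ge\varphi_r(1-\varepsilon)\ge(1-\varepsilon)\varphi_r(1),$$

using concavity of $\varphi_r$. Averaging over $r=\tau$ proves the lemma. ∎

**Proof of Lemma 4.** Let $r_c$ be the unused quota of $c$ when $n$ steps remain. Accept a nomination of $c$ with probability

$$\alpha_{t,c}=\min\Big\{1,\frac{r_c/n}{d_c/T}\Big\}.$$

On rejection, serve a provider $c'$ chosen with probability proportional to $(r_{c'}/n-d_{c'}/T)^+$. These quantities sum to the total probability of rejection. So, given the past, $c$ is served with probability exactly $r_c/n$.

The quotas are therefore sampled without replacement, and all are met. Moreover, $r_c$ is hypergeometric, with mean $m=nd_c/T$ and variance at most $m$. Hence $\mathbb E(1-\alpha_{t,c})\le\mathbb E|r_c-m|/m\le m^{-1/2}$. The other bound follows from $\alpha_{t,c}\ge r_c/d_c$. ∎

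### A.2 The Reduction and Theorem 2

#### A.2.1 Preliminaries

We combine two NP-hard gap problems.

**Label cover** (Barman et al., 2021, Proposition 3.2). For every integer $h\ge2$ and $\delta>0$, there is a constant $R$ for which the following is NP-hard. We are given a regular $h$-uniform hypergraph $(V,\mathcal U)$, a label set $\Sigma$, and maps $\pi_{u,v}:\Sigma\to[R]$ for $v\in u\in\mathcal U$. We must distinguish:

* YES: under some labeling, the $h$ projected labels agree on every hyperedge.
* NO: under every labeling, at most a $\delta$ fraction of hyperedges have two equal projected labels.

**Maximum coverage** (Feige, 1998). For every $\zeta>0$, given a family of subsets of $\Omega$ and an integer $M$, it is NP-hard to distinguish:

* YES: some $M$ sets cover $\Omega$.
* NO: any $M$ sets cover at most a fraction $1-1/\mathrm e+\zeta$.

Fix a small $\eta>0$, and take $h=\lceil\eta^{-2}\rceil$, $\delta=\eta^3/h^2$ and $\zeta=\eta^2/6$. Reducing one SAT formula to both problems gives two YES instances or two NO instances.

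We may assume that $M\ge\eta^{-4}$ and that $\Omega$ has a fractional cover of total weight $M$. Otherwise, enumeration or linear programming decides the instance. In the NO case, any $mM$ sets then cover a fraction at most

$$a(m)+(m-1)^++\eta^2.\tag{10}$$

To see this, first let $m\le1$, and suppose the sets miss a fraction $g$ of $\Omega$. Add $(1-m)M$ independent samples from the normalized fractional cover. Each sample covers any given point with probability at least $1/M$, so the expected fraction missed is at most $g\,\mathrm e^{m-1}$. This must be at least $1/\mathrm e-\zeta$, so $1-g\le a(m)+\mathrm e\zeta$. For $1<m\le2$, apply this bound separately to $M$ of the sets and to the rest. For $m>2$, (10) is trivial.

We also need an analytic fact, proved below.

**Lemma 6.** *Let $\psi(\lambda)=\mathbb E\,a\big(\lambda\,a(1/(1+L_\lambda))\big)$, where $L_\lambda\sim\mathrm{Poisson}(\lambda)$. There is an $s>0$ such that $\psi(\lambda)\le\kappa+s(\lambda-1)$ for all $\lambda\ge0$.*

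#### A.2.2 Proof of Theorem 2

**Construction.** Let $d$ be the degree of the hypergraph, and order the vertices of each hyperedge. For $w\in[h]^R$, let $w[r\leftarrow k]$ denote $w$ with coordinate $r$ set to $k$.

* *Users* are hyperedges. User $u$ has a query type $(u,q)$ for each $q\in[h]^R$.
* *Traffic* has length $T=|\mathcal U|h^RM$. Under exact traffic each type occurs $M$ times. Under random traffic the types are equally likely.
* *Providers* are pairs $(v,\sigma)\in V\times\Sigma$. Each has threshold $\nu=dh^{R-1}M=T/|V|$, and owns an item $(v,\sigma,D)$ for each set $D$ of the coverage instance.
* *Topics* are triples $(w,w',\omega)\in[h]^R\times[h]^R\times\Omega^R$. A user's utility is the fraction of topics covered by her impressions.

Suppose $v$ is the $k$th vertex of $u$, and let $r=\pi_{u,v}(\sigma)$. Showing $(v,\sigma,D)$ on a query of type $(u,q)$ covers the topics with

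$$w'_r=k,\qquad w[r\leftarrow k]=q,\qquad\omega_r\in D.$$

If $v\notin u$, it covers nothing. The instance has polynomial size because $h$ and $R$ are constants. Its sustainable sets are the nonempty sets of at most $|V|$ providers.

**Completeness.** Sustain the providers $(v,\sigma(v))$ of a satisfying labeling. Let $r$ be the common projected label at $u$. Assign type $(u,q)$ to the provider at position $q_r$. Each provider receives $dh^{R-1}$ types, so its expected traffic is exactly $\nu$. On each type, show the $M$ sets of a cover of $\Omega$ in random order.

For a uniform topic, $w[r\leftarrow w'_r]$ is uniform on $[h]^R$ and independent of $\omega_r$. So the utility of $u$ is the average, over her types, of the fraction of $\Omega$ covered by the assigned provider. Under exact traffic, this is 1.

Under random traffic, apply Lemma 4 with all quotas equal to $\nu$. Fewer than $\eta T$ steps have $n<\eta T$. Every other step is rejected with probability at most $(\eta\nu)^{-1/2}\le\eta$. Thus at most $2\eta T$ queries are rejected in expectation.

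A type with $N$ accepted queries covers an expected fraction at least $\min\{N,M\}/M$. Its number of arrivals falls short of $M$ by at most $\sqrt M\le\eta^2M$ in expectation. Welfare is therefore at least $(1-3\eta)|\mathcal U|$.

**Soundness.** Fix a sustainable $S$ and any matching, which may depend on the whole query sequence. Let $n_u$ count the providers of $S$ whose vertex lies in $u$. By regularity, the average of $n_u$ is at most $h$.

Call $u$ *bad* if $n_u>h/\eta$, or if two providers of $S$ at different vertices of $u$ have the same projected label. At most an $\eta$ fraction of users are bad for the first reason. Now label each vertex by one of its providers in $S$, chosen uniformly, and arbitrarily if it has none. Each remaining bad user has two equal projected labels with probability at least $(\eta/h)^2$. So these users form a fraction at most $\delta h^2/\eta^2=\eta$.

Fix a user $u$ who is not bad. Let $A\subseteq[R]$ be the set of projected labels of her providers in $S$. Put $n=|A|\le n_u$ and $\lambda=n/h\le1/\eta$. Each $r\in A$ comes from a unique position $k(r)$. For $q\in[h]^R$, define:

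* $N_q$, the number of queries of type $(u,q)$;
* $m_r(q)M$, the number of these served by providers at vertices of $u$ that project to $r$;
* $\mathrm{cov}_r(q)$, the fraction of $\Omega$ covered by the sets that these providers show on them.

Then $\sum_rm_r(q)\le N_q/M$. Also $\mathbb EN_q=M$ and $\mathbb E(N_q/M-1)^+\le M^{-1/2}\le\eta^2$.

Write $w^r=w[r\leftarrow k(r)]$. Given $w$ and the matching, whether a topic is covered through label $r$ depends only on $(w'_r,\omega_r)$. These events are independent over $r$. With $w$ uniform, the expected utility of $u$ is thus

$$\mathbb E\Big[1-\prod_{r\in A}\Big(1-\frac{\mathrm{cov}_r(w^r)}h\Big)\Big].$$

Say that $r\in A$ *hits* $w$ if $w_r=k(r)$. Let $l(w)$ be the number of labels hitting $w$, so $l(w)\sim\mathrm{Binomial}(n,1/h)$. We simplify the utility in three steps.

1. Replace each factor $1-x$ by $\mathrm e^{-x}$. The error is at most $n/h^2\le\eta$.
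2. Discard the labels that hit $w$. The error is at most $\mathbb E\,l(w)/h=n/h^2\le\eta$.
3. Bound $\mathrm{cov}_r$ by (10) and drop the last two terms. The error is at most $2\eta^2\lambda\le2\eta$.

The expected utility is therefore at most

$$\mathbb E\,a\Big(\frac1h\sum_{r\in A\text{ not hitting }w}a\big(m_r(w^r)\big)\Big)+4\eta.\tag{11}$$

Condition on $l(w)=l<n$, and choose $r$ uniformly among the labels not hitting $w$. Then $(w^r,r)$ is uniform over the pairs $(q,r)$ for which $l(q)=l+1$ and $r$ hits $q$. Indeed, each such pair arises from exactly $h-1$ values of $w$. The $l+1$ labels hitting $q$ share its queries, so

$$\mathbb E\big[m_r(w^r)\ \big|\ l(w)=l\big]\le\frac1{l+1}.$$

Since $a$ is increasing and concave, Jensen's inequality bounds the conditional expectation of the first term of (11) by $a\big(\lambda\,a(1/(l+1))\big)$. This is also true for $l=n$, when the sum is empty.

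The total variation distance between $\mathrm{Binomial}(n,1/h)$ and $\mathrm{Poisson}(\lambda)$ is at most $n/h^2\le\eta$. By Lemma 6, the expected utility of $u$ is at most

$$\psi(\lambda)+5\eta\le\kappa+s(n_u/h-1)+5\eta.$$

A bad user has utility at most 1, and $\kappa+s(n_u/h-1)\ge\psi(n_u/h)\ge0$ for every user. Averaging over users gives $\mathrm{OPT}\le(\kappa+7\eta)|\mathcal U|$. Choosing $\eta\le\varepsilon/7$ with $\eta^{-4}\ge\nu_0$ proves the theorem. ∎

#### A.2.3 Proof of Lemma 6

Put $a_l=a(1/(l+1))$, $g_l=1+a_l$ and $d_l=a_l-a_{l+1}>0$. Then

$$1-\psi(\lambda)=\sum_{l\ge0}\frac{\lambda^l}{l!}\mathrm e^{-\lambda g_l}.$$

We have $\psi(1)=\kappa>0.35$, and we take $s=\psi'(1)$.

*The range $\lambda\le2.2$.* Differentiating twice gives

$$-\psi''(\lambda)=\sum_{l\ge0}\frac{\lambda^l}{l!}\Big[\mathrm e^{-\lambda g_{l+2}}-2g_{l+1}\mathrm e^{-\lambda g_{l+1}}+g_l^2\mathrm e^{-\lambda g_l}\Big].$$

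Apply the AM–GM inequality to the two positive terms. The bracket is then nonnegative whenever $\ln(g_l/g_{l+1})\ge\lambda(d_l-d_{l+1})/2$. Since $\ln(g_l/g_{l+1})\ge d_l/g_l$, it suffices that

$$\lambda\,g_l\,(1-d_{l+1}/d_l)\le2.$$

Concavity of $a$ gives $d_{l+1}/d_l\ge(l+1)/(l+3)$. So for $l\ge1$, the coefficient of $\lambda$ is at most $\frac32\cdot\frac12$. For $l=0$, we have $g_0<1.64$ and $d_1/d_0>0.46$, so the coefficient is below $0.9$. Thus $\psi$ is concave on $[0,2.2]$, and lies below its tangent at 1 on this interval.

*The range $\lambda\ge2.2$.* We have

$$s=\mathrm e^{-1}\sum_{l\ge0}\frac{g_l\mathrm e^{-a_l}-\mathrm e^{-a_{l+1}}}{l!}.$$

Concavity of $a$ gives $a_{l+1}\ge a_l/2$. Hence $\ln g_l\ge a_l/2\ge d_l$, and every term is nonnegative. The first five terms of the sum exceed $0.1926$, $0.1870$, $0.0825$, $0.0241$ and $0.0053$, so $s>0.18$. The tangent therefore exceeds $0.566$ for $\lambda\ge2.2$, and exceeds $0.638$ for $\lambda\ge2.6$.

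On the other hand, $\mathbb E[1/(1+L_\lambda)]\le1/\lambda$, so Jensen's inequality gives $\psi(\lambda)\le a(\lambda\,a(1/\lambda))$. This bound increases with $\lambda$. It is below $0.565$ at $\lambda=2.6$, and always below $1-1/\mathrm e<0.638$. So $\psi$ lies below the tangent on this range as well. ∎
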